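# A One-Step Proof of the Sample Complexity of BOSS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the sample complexity theorem of Asmuth et al. (2009) for the exploration algorithm **BOSS** (Best of Sampled Set). Optimism and accuracy both follow from the symmetry between the true model and its posterior samples. Mistakes are then counted with one Bellman step and one supermartingale, in place of the general PAC-MDP theorem and the simulation lemma. The resulting bound has explicit constants, is logarithmically smaller than the original, and holds for correlated priors.

## 1 INTRODUCTION

A reinforcement learner that explores efficiently should behave poorly on only a limited number of timesteps (Kakade, 2003). Asmuth et al. (2009) established such a guarantee for **BOSS**, which plans optimistically with several models drawn from a Bayesian posterior. Three kinds of argument bear on their result: *escape*, *regret*, and *symmetry* arguments.

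Escape arguments show that, over a long window, an agent either performs well or is likely to reach something unfamiliar. The original proof for **BOSS** invokes the general theorem of this kind due to Strehl et al. (2006), as do the later Bayesian analyses of Sorg et al. (2010) and Fu et al. (2022). Written out, this route needs an auxiliary MDP of known state–action pairs, a simulation lemma (Kearns & Singh, 2002), a truncated horizon, an inequality for the probability of escape, and a concentration bound over windows. Zhang et al. (2020) work with clipped Bellman errors, in the spirit of Simchowitz and Jamieson (2019), but they too unroll these errors over a window.

Regret arguments need no windows. Liu and Su (2020) and He et al. (2021) apply a one-step recursion to the gap between an optimistic value and the learner's return. Their bounds grow with the length of the run, so they do not limit the mistakes made over an infinite lifetime.

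Symmetry arguments use the fact that, given the data, a posterior sample is distributed like the truth. This observation underlies the Bayesian regret bounds of Osband et al. (2013) and Russo and Van Roy (2014).

The proof in this paper combines the last two ideas. After recalling the algorithm (Section 2), we obtain optimism and accuracy from symmetry. We then clip the value gap itself and observe that it drifts upward on every known, accurately modeled step. Since the gap is bounded and the other steps are few, it cannot often be large (Section 3.1). Symmetry also bounds the one prior-dependent quantity in the theorem (Section 3.2).

As in the original, the environment is drawn from the agent's prior, and sampling and planning are exact. Beyond the Bellman equation, the main proof cites only Ville's maximal inequality.

## 2 BOSS AND ITS SAMPLING SYMMETRY

All models have $S$ states, $A$ actions, a discount factor $\gamma\in[0,1)$, and a common known reward function $R(s,a,s')\in[0,1]$. Model $m$ has next-state distributions $T_m(s,a)$, which we call *rows*, and optimal value function $V^*_m$. The true model $m^*$ is drawn from an arbitrary prior, and $V^*=V^*_{m^*}$. Probabilities include this draw.

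**BOSS** has integer parameters $K,B\ge1$. A state–action pair is *known* once it has been tried $B$ times.

**Algorithm 1: BOSS** (Asmuth et al., 2009)

1. Begin a *round* by drawing $m_1,\dots,m_K$ independently from the current posterior.
2. Solve the merged MDP, whose actions are the pairs $(i,a)$, where $(i,a)$ has the dynamics of action $a$ in $m_i$.
3. Follow the resulting optimal policy, executing $a$ when it selects $(i,a)$. Update the posterior after each transition.
4. When a pair becomes known, return to step 1.

There are at most $SA+1$ rounds, and at most $SA$ of them begin with some pair known. The only property of the sampler we use is the following.

> **Symmetry.** Given the agent's history at the start of a round, $m^*,m_1,\dots,m_K$ are independent and identically distributed.

This holds because the samples are fresh draws from the conditional law of $m^*$. Earlier samples depend on $m^*$ only through the observed transitions, so including them in the history does not change that law.

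## 3 ANALYSIS

Let $\mathbb E_t$ denote expectation given $m^*$ and everything the agent has seen or sampled up to its choice of $a_t$. We compare two values in $[0,1/(1-\gamma)]$:

$$U_t=V^\#_t(s_t),\qquad W_t=V^{\mathcal A_t}(s_t)=\mathbb E_t\sum_{k\ge0}\gamma^k r_{t+k}.$$

Here $V_t^\#$ is the optimal value function of the merged MDP in use at time $t$. Thus $U_t$ is what the agent plans to earn, and $W_t$ is what it will earn on average, future resampling included.

The *Bayesian concentration sample complexity* $f(s,a,\eta,\delta,\rho)$ of Asmuth et al. is the least $c$ with the following property. With probability at least $1-\delta$, the posterior given $c$ IID transitions from $(s,a)$ assigns mass at least $1-\rho$ to

$$\{m:\|T_m(s,a)-T_{m^*}(s,a)\|_1<\eta\}.$$

Requiring this separately for every true model could only increase $f$, so our theorem covers that reading too.

### 3.1 A DIRECT PROOF OF THE SAMPLE COMPLEXITY BOUND

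Fix $\epsilon>0$ and $\delta\in(0,1)$, and put

$$\eta=\epsilon(1-\gamma)^2,\qquad \rho=\frac{\delta}{S^2A^2K}.$$

The first lemma is the rank argument familiar from permutation tests.

**Lemma 3.1** *Except with probability $S(SA+1)/(K+1)$, we have $U_t\ge V^*(s_t)$ for all $t$.*

**Proof.** Fix a round and a state $s$. The merged MDP can imitate any sample, so its optimal value at $s$ is at least $\max_iV^*_{m_i}(s)$. If this is below $V^*(s)$, then $m^*$ has the strictly largest value at $s$ among $K+1$ IID models. That event has probability at most $1/(K+1)$. Sum over states and rounds. □

The definition of $f$ concerns the posterior after exactly $c$ observations of one pair, whereas **BOSS** samples from later posteriors. The original proof sketch passes over this distinction. We handle it by fixing a ball from the first $c$ observations and noting that later samples miss it no more often than the truth does.

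**Lemma 3.2** *Let $B\ge\max_{s,a}f(s,a,\eta,\frac{\delta}{SA},\rho)$. Except with probability $2\delta+\delta/(SAK)$, for every pair $(s,a)$, every model $m$ sampled while $(s,a)$ is known satisfies $\|T_m(s,a)-T_{m^*}(s,a)\|_1<2\eta$.*

**Proof.** As usual, generate the successors of each pair in advance, as an IID list given $m^*$, and let the $n$th visit read the $n$th entry. Fix $(s,a)$, and let $D$ consist of the first $f(s,a,\eta,\frac{\delta}{SA},\rho)\le B$ entries of its list.

Call $D$ *good* if some open $\ell_1$-ball of radius $\eta$ contains $T_{m^*}(s,a)$ with conditional probability at least $1-\rho$ given $D$. For each of the finitely many good values, choose such a ball $Z_D$. By the definition of $f$, the probability that $D$ is not good is at most $\delta/(SA)$.

Call $m$ an *outlier* if $D$ is good and $T_m(s,a)\notin Z_D$. By construction, $\Pr(m^*\text{ is an outlier})\le\rho$. Let $E$ be the event that a given round takes place with $(s,a)$ known. The history at the start of that round determines $E$, and on $E$ it contains $D$. For each sample $m_i$ of the round, symmetry therefore gives

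$$\Pr(E,\ m_i\text{ is an outlier})=\Pr(E,\ m^*\text{ is an outlier})\le\rho .$$

There are at most $SAK$ such samples. So, except with probability $\delta/(SA)+(SAK+1)\rho$, their rows and the true row all lie in $Z_D$, and hence are less than $2\eta$ apart. Sum over the $SA$ pairs. □

Call step $t$ *regular* if $(s_t,a_t)$ is known and the sampled row that the merged policy selects is less than $2\eta$ from the true row. Let $u_t=0$ on regular steps and $u_t=1$ otherwise. Note that $u_t$ is determined by the information in $\mathbb E_t$. Write $x_+=\max(x,0)$.

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\Pr(\sup_tM_t\ge x)\le\mathbb E M_1/x$ for $x>0$. Building one from an exponential and a bounded correction factor is a standard device in drift analysis.

**Lemma 3.3** *Except with probability $\delta$,*

$$(1-\gamma)^2\sum_{t\ge1}(U_t-W_t-\epsilon)_+\ \le\ 4\sum_{t\ge1}u_t+2\ln\frac2\delta .$$

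**Proof.** Let $X_t=(1-\gamma)(U_t-W_t-\epsilon)_+\in[0,1]$.

Suppose step $t$ is regular. By the Bellman equation, $U_t$ is the mean of $R(s_t,a_t,s')+\gamma V_t^\#(s')$ when $s'$ is drawn from the selected row. This function takes values in $[0,1/(1-\gamma)]$, and the selected row is within total variation distance $\eta$ of the true one. Switching to the true row thus changes the mean by at most $\eta/(1-\gamma)=\epsilon(1-\gamma)$. A visit to a known pair starts no new round, so $V^\#_{t+1}=V^\#_t$. Hence

$$U_t\le\mathbb E_t[r_t+\gamma U_{t+1}]+\epsilon(1-\gamma),\qquad\text{while}\qquad W_t=\mathbb E_t[r_t+\gamma W_{t+1}].$$

Subtracting gives $U_t-W_t-\epsilon\le\gamma\,\mathbb E_t[U_{t+1}-W_{t+1}-\epsilon]$, and so

$$X_t\le\gamma\,\mathbb E_tX_{t+1}\qquad\text{on regular steps.}\tag{1}$$

It follows that on every step

$$\mathbb E_tX_{t+1}\ge X_t+(1-\gamma)X_t-2u_t.\tag{2}$$

Indeed, if $u_t=0$, multiply (1) by $2-\gamma$ and use $\gamma(2-\gamma)\le1$. If $u_t=1$, the right side of (2) is at most zero.

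Put $d_t=\frac12(1-\gamma)X_t-2u_t$. Since $1\le2-X_t\le2$, inequality (2) gives

$$\mathbb E_t[2-X_{t+1}]\le(2-X_t)-(1-\gamma)X_t+2u_t\le(2-X_t)(1-d_t)\le(2-X_t)e^{-d_t}.$$

Therefore $M_t=(2-X_t)\exp(\sum_{j<t}d_j)$ is a nonnegative supermartingale with $M_1\le2$. By Ville's inequality, except with probability $\delta$, we have $\sum_{j<t}d_j\le\ln(2/\delta)$ for all $t$. Rearrange and let $t\to\infty$. □

**Theorem 3.1** *Let $K\ge3S^2A/\delta$ and $B\ge\max_{s,a}f\left(s,a,\epsilon(1-\gamma)^2,\frac{\delta}{SA},\frac{\delta}{S^2A^2K}\right)$. With probability at least $1-4\delta$, **BOSS** satisfies $V^{\mathcal A_t}(s_t)\ge V^*(s_t)-4\epsilon$ on all but at most*

$$\frac{4SAB+2\ln(2/\delta)}{3\epsilon(1-\gamma)^2}$$

*steps.*

**Proof.** The failure probabilities of the three lemmas sum to at most $3\delta+(S^2A+S+1)/K\le4\delta$. Suppose none fails.

A pair that is known at time $t$ was already known when the current models were drawn. By Lemma 3.2, the only irregular steps are therefore visits to unknown pairs, and $\sum_tu_t\le SAB$. By Lemma 3.1, every step with $W_t<V^*(s_t)-4\epsilon$ has $U_t-W_t-\epsilon>3\epsilon$. Lemma 3.3 now bounds the number of such steps. □

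This result contains Theorem 3.1 of Asmuth et al. (2009). With the same $B$, accuracy $4\epsilon$, and confidence $1-4\delta$, they take $K=\Theta(\frac{S^2A}{\delta}\ln\frac{SA}{\delta})$ and allow

$$O\left(\frac{SAB}{\epsilon(1-\gamma)^2}\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right)$$

exceptional steps. Their statement has content only when $\delta<1/4$ and $\epsilon(1-\gamma)<1/4$. Both logarithms then exceed 1, so our bound implies theirs. The sample size their lemmas compute is $K=\ln x/\ln(1-x)$ with $x=\delta/(2S^2A)<1/8$. This is at least $(1-x)(\ln 8)/x>3S^2A/\delta$, as we require.

Our bound drops the factor $\ln\frac1{\epsilon(1-\gamma)}$ and makes $\ln\frac1\delta$ additive. (We recall that the latter refinement also appears in Li's (2009) version of the general PAC-MDP theorem.) We did not use the original assumption that data from one pair leave the posterior of the other pairs unchanged, which Asmuth et al. expected to be removable.

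Two conventions are harmless. Evaluating $V^{\mathcal A_t}$ before the sampling at time $t$ affects at most $SA+1$ steps. If $f$ vanishes and one allows $B=0$, there is a single round, and the event of Lemma 3.2 is settled at time 1. On that event (1) holds forever and forces $X_t=0$, so optimism leaves no exceptional steps.

### 3.2 A PRIOR-FREE BOUND ON THE CONCENTRATION COMPLEXITY

The proof of the theorem is complete. We add that symmetry also bounds $f$, with its probability averaged over the prior as in our definition. The argument transfers a confidence set from the truth to a sample, as in Osband et al. (2013). It uses Hoeffding's (1963) inequality: the average of $c$ IID variables in $[0,1]$ exceeds its mean by at least $x$ with probability at most $e^{-2cx^2}$.

**Lemma 3.4** *For every prior, every $\eta>0$, and all $\delta,\rho\in(0,1)$,*

$$f(s,a,\eta,\delta,\rho)\le\left\lceil\frac8{\eta^2}\ln\frac{2^{S+1}}{\delta\rho}\right\rceil.$$

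**Proof.** Let $c$ be the right side, and let $\hat T$ be the empirical distribution of $c$ transitions from $(s,a)$. If $\|\hat T-T_{m^*}(s,a)\|_1\ge\eta/2$, then $\hat T$ overestimates the probability of some set of states by at least $\eta/4$. By Hoeffding's inequality and a union bound over sets, this has probability at most $2^Se^{-c\eta^2/8}\le\delta\rho/2$.

By symmetry, the same bound holds with $m^*$ replaced by a draw $m$ from the posterior given these transitions. Hence $\Pr(\|T_m(s,a)-T_{m^*}(s,a)\|_1\ge\eta)\le\delta\rho$. This probability is the expected posterior mass outside the $\eta$-ball around the true row. By Markov's inequality, that mass exceeds $\rho$ with probability at most $\delta$. □

With $K=\lceil3S^2A/\delta\rceil$ and $B$ chosen from Lemma 3.4, Theorem 3.1 allows $\tilde O\big(S^2A/(\epsilon^3(1-\gamma)^6)\big)$ exceptional steps under any prior, where $\tilde O$ hides logarithmic factors. This is the order of the classical bound for **RMAX** (Kakade, 2003). Asmuth et al. noted a comparable guarantee for uninformative Dirichlet priors.

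## 4 CONCLUSIONS

We proved the sample complexity theorem for **BOSS** from two facts. The true model is exchangeable with its samples, and the clipped gap between planned and actual value drifts upward on all but $SAB$ steps. The proof needs no auxiliary MDP, simulation lemma, or planning horizon.

Lemma 3.3 uses nothing Bayesian. It applies to any agent whose bounded value estimates stay fixed and nearly satisfy the true Bellman equation for the chosen action outside a limited number of steps, so it may shorten other PAC-MDP analyses. Symmetry, in contrast, depends on the prior being correct, and misspecified priors would need a further argument.
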